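# An optimal inertial algorithm with small memory for generalized split feasibility and minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized split common null point problem, in which $N$ operators are joined by a chain of linear maps, when the operators are subdifferentials. This includes the generalized split feasibility problem. Accelerated methods use a gradient which, with a fixed number $s$ of stored vectors, costs of the order of $N^{1+1/s}$ operator calls. We show that the problem can be solved without paying this price at each iteration. Given a bound on the norms of the composed linear maps, a randomized inertial algorithm reduces the expected mean squared residual to $O(1/n^2)$ with $O(Nn)$ calls and $2\log_2\log_2N+O(1)$ stored vectors. A restarted version converges strongly, almost surely. In dimension $d$, with nonexpansive linear maps and a solution in the unit ball, root mean square residual $\varepsilon$ is reached with probability $4/5$ using $O(N/\varepsilon)$ calls and $O(d\log(N/\varepsilon))$ bits. In high dimension this number of calls is optimal among all randomized algorithms. The number of bits is optimal when $N$ is polynomially bounded in $1/\varepsilon$.

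*2020 Mathematics Subject Classification.* 47H05, 47J25, 68Q25, 90C25.

*Key words and phrases.* Split feasibility problem, inertial algorithm, oracle complexity, memory, checkpointing.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $T:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [7] asks for a point of a closed convex set $C$ which $T$ maps into a closed convex set $Q$. Its standard solution method is Byrne's CQ iteration [5]. Replacing the two sets by the zeros of maximal monotone operators gives the split common null point problem [6].

Reich and Tuyen [17] introduced a version with many stages, modelled on a production line. For $N\ge2$, let $A_i$ be maximal monotone on a real Hilbert space $H_i$, $1\le i\le N$, and let $T_i:H_i\to H_{i+1}$ be bounded linear operators, which we call *links*. Put $L_1=I$ and $L_{i+1}=T_iL_i$. The problem is to

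$$\text{find } x^*\in S:=\{x\in H_1:\ 0\in A_i(L_ix),\ i=1,\dots,N\},\tag{1.1}$$

where $S\neq\emptyset$. Ezeora and Jackreece [10] proposed inertial algorithms for (1.1) and tested them, for three convex sets, by the residual

$$\mathrm{TOL}(x)=\frac1N\sum_{i=1}^N\|(I-J_i)L_ix\|^2,\qquad J_i=(I+A_i)^{-1}.\tag{1.2}$$

Their algorithms store only a few vectors. However, they return to $H_1$ after each stage, so one iteration applies the links and their adjoints $N(N-1)$ times. No rate of convergence is proved.

Throughout this paper, $A_i=\partial h_i$ with $h_i$ proper, convex and lower semicontinuous. Then

$$\nabla f(x)=\frac1N\sum_{i=1}^NL_i^*(I-J_i)L_ix\tag{1.3}$$

is the gradient of a smooth convex function $f$, and Nesterov's inertial method [14] gives $\mathrm{TOL}(x_n)=O(1/n^2)$.

The difficulty lies in evaluating (1.3). The vectors $L_ix$ are produced in increasing order of $i$, while the adjoints use them in decreasing order. One must therefore store them or recompute them. Griewank's checkpointing [11, 12] gives the best schedules for doing so, and leads to the middle three rows below. Here $s$ is fixed, and constant factors are omitted.

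| Method | Calls in $n$ iterations | Stored vectors | Rate for TOL |
|---|---|---|---|
| Algorithms of [10] | $N^2n$ | $1$ | none proved |
| Nesterov, all stages stored | $Nn$ | $N$ | $n^{-2}$ |
| Nesterov, $s$ checkpoints | $N^{1+1/s}n$ | $s$ | $n^{-2}$ |
| Nesterov, binary checkpointing | $Nn\log N$ | $\log N$ | $n^{-2}$ |
| Theorem 3.3 | $Nn$ | $\log\log N$ | $n^{-2}$, in expectation |

This trade-off cannot be avoided when evaluating the gradient. Section 5 shows that a vector scheme (Definition 2.1) needs $N^{\Omega(1)}$ stored vectors to approximate (1.3) with $O(N)$ calls, even with relative error $1/2$.

The aim of this paper is to show that solving (1.1) is cheaper. Our randomized algorithm has the accelerated rate, an average cost of $O(N)$ calls per iteration, and doubly logarithmic memory (Theorem 3.3). In finite dimensions, most of its vectors can be kept to low precision, and together they take the space of a bounded number of ordinary vectors (Theorem 3.5). For nonexpansive links, high dimension and $N\le\varepsilon^{-O(1)}$, the algorithm is then optimal in calls and in bits at the same time (Corollary 4.2). The constants are large and have not been optimized.

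Several ingredients come from earlier work:

- Sampled gradient differences at a reference point are due to Johnson and Zhang [13]. Zhou, Xu and Gu [21] nested a doubly logarithmic number of such points for nonconvex finite sums.
- Accelerated variance reduction was developed by Allen-Zhu [2] and by Driggs, Ehrhardt and Schönlieb [9]. As in [9], we absorb the variance into Bregman distances.
- Sampling was used to save memory in differentiation in [16]. Unbiased rounding and low-precision storage of differences appear in [1, 8].

The finite-sum methods above count a component gradient as one unit of work. In a chain, one component may already cost about $2N$ calls, while $k$ components cost only $O(Nk^{1/s})$. We exploit this by correcting small frequent samples with much larger rare ones. We also store each reference point as a coarse correction to an inertial extrapolation of an older one. For feasibility problems accessed through a separation oracle, in contrast, genuine trade-offs between memory and queries are known [4].

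Section 2 fixes the computational models and collects lemmas. Section 3 contains the algorithm and its analysis. Section 4 gives applications and the matching lower bounds, and Section 5 treats the cost of a single gradient.

## 2. Preliminaries

Let $f_i(y)=\min_z\{h_i(z)+\frac12\|y-z\|^2\}$. This function is convex, and $\nabla f_i=I-J_i$ is $1$-Lipschitz [3]. Put $f=\frac1N\sum_if_i\circ L_i$. A *call* is one evaluation of some $T_i$, $T_i^*$ or $\nabla f_i$.

**Definition 2.1.** A *vector scheme with memory $s$* holds at most $s$ vectors at any time. Each belongs to one of the spaces $H_i$, which are regarded as distinct. A step either makes a call on a held vector or forms a linear combination of held vectors from one space. Vectors may be discarded. The steps and coefficients may be chosen in any way, also at random.

In finite dimensions, a *$B$-bit algorithm* has a string of $B$ bits as its state, as in [20]. Each call, and the final output, is a possibly random function of the state. The next state is a possibly random function of the state and the exact answer.

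**Lemma 2.2** ([15, Theorem 2.1.5]). *Let $\psi$ be convex with $\lambda$-Lipschitz gradient, and put $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. Then*
$$\tfrac1{2\lambda}\|\nabla\psi(x)-\nabla\psi(y)\|^2\le D_\psi(x,y)\le\tfrac\lambda2\|x-y\|^2.$$

A point of $S$ minimizes every $f_i\circ L_i$. Hence $S=\operatorname{argmin}f$ and

$$\mathrm{TOL}(x)\le2\,(f(x)-\min f).\tag{2.1}$$

**Lemma 2.3.** *Fix $u\in H_1$. For $\mu>0$, let $\bar u(\mu)$ minimize $f+\frac\mu2\|\cdot-u\|^2$, and put $\bar u(0)=P_Su$. Then $\bar u(\mu)\to P_Su$ as $\mu\downarrow0$, and for $\mu>\nu\ge0$,*
$$\|\bar u(\mu)-u\|^2+\|\bar u(\mu)-\bar u(\nu)\|^2\le\|\bar u(\nu)-u\|^2.$$

*Proof.* The convergence is classical [3, Chapter 23]. Write $a=\bar u(\mu)$ and $b=\bar u(\nu)$. Monotonicity of $\nabla f$ gives $(\mu-\nu)\langle u-a,a-b\rangle\ge\nu\|a-b\|^2\ge0$. Now expand $\|(u-a)+(a-b)\|^2$. □

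**Lemma 2.4.** (i) *For $K\ge1$, at most $(7K)^d$ points of $\mathbb Z^d$ have norm at most $K\sqrt d$.*

(ii) *For $0<\delta\le1$ and $\eta>0$, there is a random map $\mathcal Q$ on $\mathbb R^d$ with*
$$\mathbb E\,\mathcal Qv=v,\qquad\|\mathcal Qv-v\|\le\delta(\|v\|+\eta).$$
*For $\|v\|\le P$, its value can be stored in $O(d\log(2/\delta)+\log\log(4+P/\eta))$ bits.*

*Proof.* For (i), the unit cubes centred at these points lie in a ball of radius $\frac32K\sqrt d$. Its volume is at most $(\frac32K\sqrt{2\pi e})^d$.

For (ii), take the largest integer $j\ge0$ with $2^j\eta\le\|v\|+\eta$. Round each coordinate at random, without bias, to an adjacent multiple of $2^j\delta\eta/\sqrt d$. Store $j$ and the resulting integer vector, whose norm is at most $3\sqrt d/\delta$. □

## 3. Main contributions

Put
$$\phi_i=f_i\circ L_i+\frac\mu2\|\cdot-u\|^2,\qquad \phi=\frac1N\sum_i\phi_i,$$
where $\mu=0$ except in Theorem 3.4. Let $\lambda\ge1$ be a common Lipschitz constant of the gradients $\nabla\phi_i$. The formula
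$$\rho(x,y)^2=\frac1N\sum_i\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^2$$
defines a pseudometric. By Lemma 2.2,

$$\rho(x,y)\le\lambda\|x-y\|,\qquad\rho(x,y)^2\le2\lambda D_\phi(x,y).\tag{3.1}$$

For an integer $k\ge1$, divide $\{1,\dots,N\}$ into consecutive blocks $I$ of length $\lceil N/k\rceil$, the last possibly shorter. Choose $i_I$ uniformly in each block, independently, and put
$$G_k(x)=\frac1N\sum_I|I|\,\nabla\phi_{i_I}(x).$$
If $k\ge N$, then $G_k=\nabla\phi$.

**Lemma 3.1.** *Let $\Delta=G_k(x)-G_k(y)$, with the same sample in both terms.*

(i) *We have $\mathbb EG_k(x)=\nabla\phi(x)$ and $\mathbb E\|\Delta\|^2\le\rho(x,y)^2$. Moreover,*
$$\mathbb E\|\Delta-\mathbb E\Delta\|^2\le\frac2k\rho(x,y)^2,\qquad\mathbb E\|G_k(x)-\nabla\phi(x)\|^2\le\frac2{kN}\sum_i\|\nabla\phi_i(x)\|^2.$$

(ii) *If $k\le q^s$ for positive integers $q,s$, then $\Delta$, and likewise $G_k(x)$, can be computed with $O(sqN)$ calls, $2s+O(1)$ vectors and $O(s)$ counters bounded by $N$.*

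*Proof.* (i) Unbiasedness is clear, and the bound on $\mathbb E\|\Delta\|^2$ follows from Jensen's inequality. For fixed vectors $b_i$, independence bounds the variance of $N^{-1}\sum_I|I|b_{i_I}$ by $N^{-2}\sum_I|I|\sum_{i\in I}\|b_i\|^2$. If $k<N$, then $|I|\le2N/k$. If $k\ge N$, the variance is zero.

(ii) We use recursive checkpointing [11] to visit the blocks from last to first. Suppose that $L_ax$ and $L_ay$ are stored at the first stage $a$ of a group of at most $q^j$ blocks. Split the group into at most $q$ consecutive subgroups of at most $q^{j-1}$ blocks. For each subgroup, in reverse order, advance the stored pair to its first stage and recurse. The depth is at most $s$, and each depth costs at most $2qN$ calls.

On reaching a single block, draw $i=i_I$ and advance to stage $i$. Add $\frac{|I|}N(\nabla f_i(L_ix)-\nabla f_i(L_iy))$ to an accumulator, which travels once from $H_N$ to $H_1$ by the adjoints. This costs $O(N)$ further calls. The quadratic term is added at the end. □

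We now describe the algorithm. Fix the number $n$ of iterations and a point $x_0=z_0\in H_1$. For $t=1,\dots,n$, let

$$\begin{aligned}y_t&=\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}z_{t-1},\\ z_t&=z_{t-1}-\gamma t\,g_t,\\ x_t&=\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}z_t,\end{aligned}\tag{3.2}$$

where $g_t$ is an estimate of $\nabla\phi(y_t)$ defined below. This is an inertial scheme, since
$$y_{t+1}=x_t+\theta_t(x_t-x_{t-1}),\qquad\theta_t=\tfrac{t-1}{t+2}.$$

Give $H_1\times H_1$ the maximum norm, and put
$$Y_t=(y_t,\,y_t-x_{t-1}),\qquad c_t=x_t-y_t,\qquad F_t(a,b)=(a+\theta_tb,\ \theta_tb).$$
Then $Y_{t+1}=F_t(Y_t+(c_t,c_t))$. The map $F_{t,\tau}=F_{t-1}\cdots F_\tau$, with $F_{t,t}=I$, describes motion by inertia alone and has norm at most $1+t-\tau$. Consequently, if $0\le t-\tau<m$, then for every $W$,

$$\|Y_t-F_{t,\tau}W\|\le m\Big(\|Y_\tau-W\|+\sum_{j=\tau}^{t-1}\|c_j\|\Big).\tag{3.3}$$

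The estimate $g_t$ is a sum over levels $l=0,\dots,p$. Put
$$m_0=1,\qquad m_1=2,\qquad m_{l+1}=m_l^2\ \ (l\ge1),\qquad k_l=m_{l+1}^6,\qquad\delta_l=\tfrac14m_{l+1}^{-3}.$$
Let $p$ be the least $l\ge0$ for which $k_l\ge N$ or $m_l\ge n$. By minimality,

$$p\le1+\log_2\log_2N,\qquad p\le n-1,\qquad m_p\le n^2.\tag{3.4}$$

Let $\tau_l(t)$ be the largest $\tau\le t$ with $\tau\equiv1\pmod{m_l}$. Level $l$ holds a pair $W_l$, whose first component is denoted by $w_l$, and a vector $v_l$. At time $t$, the levels with $\tau_l(t)=t$ are refreshed in decreasing order of $l$:

$$\begin{aligned}W_l&=Y_t&&(l=0\text{ or }l=p),\\ W_l&=\widehat W+\mathcal Q_l(Y_t-\widehat W),\quad\widehat W=F_{t,\tau_{l+1}(t)}W_{l+1}&&(0<l<p),\\ v_p&=G_{k_p}(w_p),\\ v_l&=\mathcal Q_l\big(G_{k_l}(w_l)-G_{k_l}(w_{l+1})\big)&&(l<p).\end{aligned}\tag{3.5}$$

Finally, $g_t=v_0+\dots+v_p$. Each refresh uses a new sample. The rounding map $\mathcal Q_l$ acts on pairs componentwise. Since $m_l$ divides $m_{l+1}$, level $l$ is refreshed whenever level $l+1$ is.

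We analyse the algorithm under the following conditions.

**(1)** The point $x^*$ minimizes $\phi$, $\|x_0-x^*\|\le R$, $\gamma=2^{-12}/\lambda$, and $0\le\eta\le Rn^{-4}$.

**(2)** Each use of $\mathcal Q_l$ has fresh randomness, with $\mathbb E\mathcal Q_lv=v$ and $\|\mathcal Q_lv-v\|\le\delta_l(\|v\|+\eta)$.

**(3)** Each sampled gradient or difference in (3.5), and each sum $g_t$, may be computed with an error of norm at most $\eta$. These errors do not depend on future random choices.

The *exact version* has $\eta=0$ and $\mathcal Q_l=I$.

**Theorem 3.2.** *Assume (1)–(3), and put*
$$\sigma^2=\frac1N\sum_i\|\nabla\phi_i(x^*)\|^2,\qquad\bar R=R+\frac{\sigma}{\lambda n^3}.$$
*Then the algorithm makes $O(Nn)$ calls, and*
$$\mathbb E\,\phi(x_n)-\phi(x^*)\le\frac{2^{13}\lambda\bar R^2}{n^2},\qquad\mathbb E\sum_{t=1}^n\|z_t-z_{t-1}\|^2\le16\bar R^2.$$

*Proof.* Apply Lemma 3.1(ii) with $s=24$ and $q=\lceil k_l^{1/24}\rceil\le2\sqrt{m_l}$. By (3.4), the number of calls is at most a constant times
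$$N\sum_{l\le p}\Big(\frac n{m_l}+1\Big)\sqrt{m_l}=O\big(Nn+N\sqrt{m_p}\big)=O(Nn).$$
We prove the estimates in four steps. All random vectors involved are bounded, so all expectations are finite.

**Step 1: An energy inequality.** Put $a_t=\gamma t$ and $\omega_t=\gamma t(t+1)/2$. From (3.2),
$$c_t=\tfrac2{t+1}(z_t-z_{t-1}),\qquad\omega_tc_t=\omega_{t-1}(x_{t-1}-y_t)+a_t(z_t-y_t).$$
Lemma 2.2 and convexity therefore give
$$\begin{aligned}\omega_t\phi(x_t)\le{}&\omega_{t-1}\big(\phi(x_{t-1})-D_\phi(x_{t-1},y_t)\big)\\&+a_t\big(\phi(x^*)+\langle\nabla\phi(y_t),z_t-x^*\rangle\big)+\gamma\lambda\|z_t-z_{t-1}\|^2.\end{aligned}$$
We also have
$$2a_t\langle g_t,z_t-x^*\rangle=\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|z_t-z_{t-1}\|^2.$$
Define $Z,\mathcal D\ge0$ by
$$Z^2=\mathbb E\sum_{t\le n}\|z_t-z_{t-1}\|^2,\qquad\mathcal D^2=\tfrac14Z^2+\mathbb E\sum_{t<n}\omega_tD_\phi(x_t,y_{t+1}).$$
Then $Z\le2\mathcal D$. Summing over $t$ and using $\gamma\lambda\le1/4$, we obtain

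$$\omega_n\big(\mathbb E\phi(x_n)-\phi(x^*)\big)+\mathcal D^2\le\t\frac12R^2+\mathbb E\sum_ta_t\langle g_t-\nabla\phi(y_t),x^*-z_t\rangle.\tag{3.6}$$

**Step 2: Neighbouring reference points are close in $\rho$.** For a random scalar or vector sequence, put
$$[\![b]\!]=\Big(\mathbb E\sum_{t\le n}t^2\|b_t\|^2\Big)^{1/2}.$$
Let $b_t=\rho(x_t,y_{t+1})+\lambda\|c_t\|$ for $t<n$, and let $b_n=0$. Then $\rho(y_t,y_{t+1})\le b_t$ for $t<n$. By (3.1), $t^2\le2\omega_t/\gamma$ and $t\|c_t\|\le2\|z_t-z_{t-1}\|$, we have

$$\gamma[\![b]\!]\le\big(2\sqrt{\gamma\lambda}+4\gamma\lambda\big)\mathcal D\le\mathcal D/16.\tag{3.7}$$

Put $\beta_l(t)=\sum_{\tau_l(t)\le j<t}b_j$. This sum has at most $m_l$ terms. Each index $j$ in it satisfies $t\le m_lj$, and occurs for at most $m_l$ values of $t$. The Cauchy–Schwarz inequality gives

$$[\![\beta_l]\!]\le m_l^2[\![b]\!].\tag{3.8}$$

Let $\kappa_l(t)=\lambda\|W_l-Y_{\tau_l(t)}\|$, where $W_l$ is the pair held at time $t$. Then $\kappa_0=\kappa_p=0$. For $0<l<p$, (3.3) and condition (2) give

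$$\kappa_l\le\delta_l\big(m_{l+1}(\kappa_{l+1}+\beta_{l+1})+\lambda\eta\big).\tag{3.9}$$

Put $\mathcal B=[\![b]\!]+\lambda\eta n^{3/2}$. By (3.8) and (3.9), $[\![\kappa_l]\!]\le\frac14([\![\kappa_{l+1}]\!]+\mathcal B)$. Hence $[\![\kappa_l]\!]\le\mathcal B/3$ for every $l$.

For $l<p$, the triangle inequality shows that $\rho_l:=\rho(w_l,w_{l+1})$ is at most $\kappa_l+\beta_{l+1}+\kappa_{l+1}$. Since $m_{l+1}\ge2$, it follows that

$$[\![2\rho_l+\eta]\!]\le3m_{l+1}^2\mathcal B.\tag{3.10}$$

**Step 3: The error of each level.** We have $w_0=y_t$, and
$$\nabla\phi(y_t)=\nabla\phi(w_p)+\sum_{l<p}\big(\nabla\phi(w_l)-\nabla\phi(w_{l+1})\big).$$
Thus
$$g_t-\nabla\phi(y_t)=\sum_{l\le p}\xi_l(t)+\zeta_t.$$
Here $\xi_l$ is the sampling error of $v_l$, plus the error of $\mathcal Q_l$ when $l<p$. The vector $\zeta_t$ collects the errors in condition (3), so $\|\zeta_t\|\le(p+2)\eta\le2n\eta$.

Given everything that precedes its sample, $\xi_l$ has mean zero. For $l<p$, Lemma 3.1(i) bounds its conditional root mean square by
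$$\sqrt{2/k_l}\,\rho_l+\delta_l(\rho_l+2\eta)\le m_{l+1}^{-3}(2\rho_l+\eta).$$
By (3.10), $[\![\xi_l]\!]\le3\mathcal B/m_{l+1}$.

The vector $\xi_l$ is reused for up to $m_l$ iterations, so it is correlated with $z_t$. However, $z_{\tau_l(t)-1}$ is determined before $\xi_l(t)$ is drawn. Hence, for every $l\le p$,

$$\mathbb E\sum_ta_t\langle\xi_l(t),x^*-z_t\rangle=\mathbb E\sum_ta_t\langle\xi_l(t),z_{\tau_l(t)-1}-z_t\rangle\le\gamma[\![\xi_l]\!]\,m_lZ.\tag{3.11}$$

For the last inequality, note that $z_t-z_{\tau_l(t)-1}$ is a sum of at most $m_l$ increments, and each increment occurs for at most $m_l$ values of $t$.

Since $\sum_lm_l/m_{l+1}<4/3$, the levels $l<p$ contribute at most
$$4\gamma\mathcal BZ\le\tfrac12\mathcal D^2+8\gamma\lambda R\mathcal D$$
to (3.6), by (3.7) and condition (1).

If $k_p\ge N$, then $\xi_p=0$. Otherwise $m_p\ge n$, so $w_p=x_0$ throughout. In that case Lemma 3.1(i) gives
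$$[\![\xi_p]\!]\le\sqrt2\,n^{3/2}m_{p+1}^{-3}(\lambda R+\sigma).$$
As $m_pm_{p+1}^{-3}\le n^{-5}$, the contribution (3.11) of level $p$ is at most $3\gamma\lambda\bar R\mathcal D$.

**Step 4: Conclusion.** We have $\mathbb E\|x^*-z_t\|\le R+\sqrt nZ$ and $\sum_ta_t\le\gamma n^2$. The errors $\zeta_t$ therefore contribute at most
$$2\gamma n^3\eta(R+\sqrt nZ)\le2\gamma R^2+4\gamma R\mathcal D.$$
Altogether, the right side of (3.6) is at most
$$\big(\tfrac12+2\gamma\big)R^2+\tfrac12\mathcal D^2+15\gamma\lambda\bar R\mathcal D\le\bar R^2+\tfrac34\mathcal D^2.$$
Thus $\omega_n(\mathbb E\phi(x_n)-\phi(x^*))+\frac14\mathcal D^2\le\bar R^2$, which gives both estimates. □

**Theorem 3.3.** *Let the $A_i$ in (1.1) be subdifferentials and let $\lambda\ge\max_i\|L_i\|^2$. The exact version of (3.2), (3.5) is a vector scheme with memory $2\log_2\log_2N+O(1)$. It makes $O(Nn)$ calls, and*
$$\mathbb E\,\mathrm{TOL}(x_n)\le2^{14}\lambda\operatorname{dist}(x_0,S)^2/n^2.$$
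*The implied constants are absolute.*

*Proof.* In the exact version $w_l=y_{\tau_l(t)}$, so each level stores only $w_l$ and $v_l$. The levels are refreshed one after another and share the $O(1)$ work vectors of Lemma 3.1. The memory bound follows from (3.4). For $x^*=P_Sx_0$ we have $\sigma=0$, so Theorem 3.2 and (2.1) give the rest. □

Next we obtain strong convergence to the solution nearest to a given point, which is the type of conclusion sought in [10, 17].

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, fix $u_0=u\in H_1$ and put $R=\operatorname{dist}(u,S)$. For $j\ge1$, obtain $u_j$ by running the exact version from $u_{j-1}$ for $2^{j+10}$ iterations, with $\mu=\mu_j:=4^{-j}\lambda$ and with $2\lambda$ in place of $\lambda$. Then $u_j\to P_Su$ strongly, almost surely, and*
$$\mathbb E\,\mathrm{TOL}(u_j)\le2\lambda R^24^{-j}.$$
*Computing $u_j$ takes $O(N2^j)$ calls in total and $2\log_2\log_2N+O(1)$ vectors.*

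*Proof.* Put $\bar u_j=\bar u(\mu_j)$ and $\bar u_0=u$, and let $\phi^{(j)}$ be the objective of run $j$. By Lemma 2.3, both $\|\bar u_j-u\|$ and $\|\bar u_j-P_Su\|$ are at most $R$, and $\sum_j\|\bar u_j-\bar u_{j-1}\|^2\le R^2$. In particular, $\sigma\le2\lambda R$ in every run.

Apply Theorem 3.2 conditionally on $u_{j-1}$, and use strong convexity. This gives
$$\tfrac{\mu_j}2\,\mathbb E\|u_j-\bar u_j\|^2\le\mathbb E\big[\phi^{(j)}(u_j)-\phi^{(j)}(\bar u_j)\big]\le2^{-6}\mu_j\,\mathbb ER_j^2,$$
where
$$R_j=\|u_{j-1}-\bar u_{j-1}\|+\|\bar u_{j-1}-\bar u_j\|+8^{-j}R.$$
Hence $\sum_{j\le J}\mathbb ER_j^2\le\frac3{32}\sum_{j\le J}\mathbb ER_j^2+4R^2$ for every $J$, and so $\sum_j\mathbb ER_j^2\le5R^2$. It follows that $\sum_j\|u_j-\bar u_j\|^2<\infty$ almost surely. Since $\bar u_j\to P_Su$, this proves convergence.

Finally, $f\le\phi^{(j)}$ and $\phi^{(j)}(\bar u_j)\le\min f+\mu_jR^2/2$. The residual bound now follows from (2.1). The costs are those of Theorem 3.3, summed over the runs. □

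We now make use of the rounding maps. Level $l$ needs only $O(\log m_{l+1})$ bits per coordinate, and these numbers form a geometric sequence.

**Theorem 3.5.** *Let the $A_i$ be subdifferentials on $H_i=\mathbb R^{d_i}$, with $d_i\le d$. Suppose that $S$ meets the closed unit ball and that $\|T_j\cdots T_i\|\le\Gamma$ for all $i\le j$, where $\Gamma\ge1$ is given. For $0<\varepsilon\le1/2$, there is an algorithm with*
$$O(N\Gamma/\varepsilon)\ \text{calls}\qquad\text{and}\qquad O\big(d\log(N\Gamma/\varepsilon)\big)\ \text{bits}$$
*whose output satisfies $\mathrm{TOL}\le\varepsilon^2$ with probability at least $4/5$.*

*Proof.* Take $x_0=0$, $R=1$, $\lambda=\Gamma^2$, $n=\lceil2^9\Gamma/\varepsilon\rceil$ and $\eta=n^{-4}$. Use the maps $\mathcal Q_l$ of Lemma 2.4 with $\delta=\delta_l$.

**Step 1: Rounding.** Round every work vector in Lemma 3.1 to the grid $\mathcal G$ of spacing $\eta'/\sqrt d$. Each computed $L_iw$ results from at most $N$ rounded steps, so its error is $O(N\Gamma\eta')$. The maps $\nabla f_i$ are nonexpansive, and the weights $|I|/N$ sum to one. Thus the error after the adjoint pass is $O(N\Gamma^2\eta')$. Round $g_t$ to $\mathcal G$ as well. Condition (3) holds if $\eta'$ is a small constant multiple of $\eta/(N\Gamma^2)$.

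The iterates need no further rounding. Indeed,
$$z_t=-\gamma\sum_{j\le t}jg_j\in\gamma\mathcal G,\qquad\omega_tx_t=\gamma\sum_{j\le t}jz_j\in\gamma^2\mathcal G,$$
and we store these two grid vectors.

**Step 2: Size of the stored vectors.** By Theorem 3.2 and Markov's inequality, the following two events hold together with probability at least $1-\frac1{10}-\frac1{16}>\frac45$:
$$\sum_t\|z_t-z_{t-1}\|^2\le160,\qquad\mathrm{TOL}(x_n)\le\varepsilon^2.$$

On the first event, all the iterates and $\sum_t\|c_t\|$ are $O(\sqrt n)$. By (3.3) and condition (2),
$$\|W_l-Y_{\tau_l}\|\le\tfrac14\Big(\|W_{l+1}-Y_{\tau_{l+1}}\|+\sum_t\|c_t\|+\eta\Big)\qquad(0<l<p).$$
So every $W_l$ is also $O(\sqrt n)$. Moreover, $\|\nabla f_i(y)\|\le\|y-L_ix^*\|$. Hence all vectors that occur have norm at most a fixed polynomial $P$ in $N,n,\Gamma$. We let the algorithm stop if this bound is exceeded. That does not affect the event above.

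**Step 3: Counting bits.** The current state is stored as two grid vectors, and $W_p$ is recovered from a saved copy of them. Together with $v_p$ and the work vectors, this makes $O(1)$ grid vectors. By Lemma 2.4(i), they take $O(d\log(Nn\Gamma))$ bits.

For $l<p$, store only the outputs of $\mathcal Q_l$ in (3.5). These determine $W_{p-1},\dots,W_1$ exactly, without any call. By Lemma 2.4(ii) and (3.4), they take
$$O\Big(\sum_{l<p}\big(d\log m_{l+1}+\log\log(4+P/\eta)\big)\Big)=O\big(d\log(Nn\Gamma)\big)$$
bits. Here we used $\sum_{l<p}\log m_{l+1}\le2\log m_p\le4\log n$. The counters take $O(\log(Nn))$ bits. □

**Remark 3.6.** The bound $\lambda$ in Theorem 3.3 need not be known. For each integer $a\ge0$ with $(a+1)^2\le n$, run the algorithm with the guess $4^a$ for $\lfloor n/(a+1)^2\rfloor$ iterations. Among the outputs and $x_0$, keep the point with the least TOL. Evaluating TOL takes one forward pass, so the orders of the calls and of the memory are unchanged.

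Let $\lambda=\max_i\|L_i\|^2$ and consider the least $a$ with $4^a\ge\lambda$. If that guess is run, Theorem 3.3 applies to it. Otherwise $n<(a+1)^2$, and we use $\mathrm{TOL}(x_0)\le\lambda\operatorname{dist}(x_0,S)^2$. In both cases the expected residual is $O(\lambda(1+\log\lambda)^4\operatorname{dist}(x_0,S)^2/n^2)$.

## 4. Applications

### 4.1. Generalized split feasibility problem

Let $h_i$ be the indicator function of a closed convex set $C_i\subset H_i$. Then $J_i=P_{C_i}$ and
$$\mathrm{TOL}(x)=\frac1N\sum_i\operatorname{dist}(L_ix,C_i)^2,$$
and Theorems 3.3–3.5 apply. We show that unlimited memory does not reduce the order of the number of calls. The proof combines the randomly rotated chain of [19] with the idea, used for networks in [18], of placing its two halves far apart.

**Theorem 4.1.** *Let $N\ge2$ and $0<\varepsilon\le1/400$, and let $d$ be sufficiently large in terms of $N$ and $\varepsilon$. Consider any randomized algorithm, with measurable rules and unlimited memory, that makes at most $M=N/(400\varepsilon)$ calls. There is a feasibility problem with $H_i=\mathbb R^d$, orthogonal links and a solution in the closed unit ball on which its output has $\mathrm{TOL}>\varepsilon^2$ with probability at least $4/5$.*

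*Proof.* **Step 1: A random problem.** Put
$$K=\lfloor60M/N\rfloor+2,\qquad h=K^{-1/2},\qquad\delta=h/(8K),\qquad r=\lceil N/3\rceil.$$
Choose independent Haar orthogonal links and an independent uniform orthonormal family $e_1,\dots,e_K$. Put $\alpha_0(x)=h$ and $\alpha_j(x)=\langle x,e_j\rangle$. For $0\le j<K$, *constraint $j$* is
$$\alpha_{j+1}(x)\ge\alpha_j(x)-2\delta.$$

Let $C$ and $C'$ be the subsets of the closed unit ball defined by the odd and the even constraints, respectively. Take $C_i=L_iC$ for $i\le r$, $C_i=L_iC'$ for $i>N-r$, and $C_i=\mathbb R^d$ otherwise. The unit vector $h\sum_je_j$ is a solution.

Constraints of equal parity have orthogonal normals of length at most $\sqrt2$. Therefore
$$\mathrm{TOL}(x)\ge\frac16\sum_{j<K}(\alpha_j-\alpha_{j+1}-2\delta)_+^2\ge\frac{(h-\alpha_K-2K\delta)_+^2}{6K}.$$
Since $K\le62/(400\varepsilon)$, it follows that

$$\mathrm{TOL}(x)\ge\frac1{24K^2}>\varepsilon^2\quad\text{if }\alpha_K(x)\le\delta\text{ or }\|x\|>2.\tag{4.1}$$

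In the case $\|x\|>2$, this follows from the ball constraint.

**Step 2: Reduction to one link.** There are at least $N/6$ links among $T_r,\dots,T_{N-r}$. One of them, say $T$, receives at most $6M/N$ calls in expectation, counting calls to its adjoint. With probability at least $9/10$, it receives at most $K-2$ calls.

Condition on all the other links and reveal them. Using these links, we may regard $C$, the vectors $e_j$ and the output as lying in the domain of $T$. All projections then reduce to projections onto $C$ or $TC'$. The latter set is described by the vectors $e_j'=Te_j$.

**Step 3: A truncated run.** Phase $k$ is the period after exactly $k$ calls to $T$ or $T^*$. Define a second run with the same random seed. In phase $k$ it omits all constraints $j>k$, and it ends with phase $K-2$.

Let $\mathcal F_k$ be the information consisting of:

- the seed, and the first $k$ calls to $T,T^*$ in this run with their answers;
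- the vectors $e_j,e_j'$ for $j\le k$;
- the vector $e_{k+1}$ if $k$ is odd, or $e_{k+1}'$ if $k$ is even.

Everything computed during phase $k$ is determined by $\mathcal F_k$. Call the remaining vectors $e_j,e_j'$ *hidden*. We claim that, for $d\ge4K$,

$$\mathbb E\langle w,e\rangle^2=O(K/d)\tag{4.2}$$

whenever $e$ is hidden and $w$ is $\mathcal F_k$-measurable with $\|w\|\le2$.

For indices at least $k+2$, condition on $T$, the seed and $e_1,\dots,e_{k+1}$. Then $e$ is uniform on the unit sphere of a subspace of dimension $d-k-1$, and (4.2) follows.

For index $k+1$, suppose that $k$ is odd; the even case is symmetric. Let $X$ be the span of $e_1,\dots,e_k$ and of the vectors in the domain of $T$ that occur in the first $k$ calls. It is determined by $T$, the seed and $e_1,\dots,e_k$. Hence $\mathbb E\|P_Xe_{k+1}\|^2\le k/(d-k)$.

The frame can be generated by drawing $e_1',e_2,e_3',\dots$ with fresh randomness, and obtaining the partner of each by one product with $T^*$ or $T$. Thus $\mathcal F_k$ reveals $T$ only through adaptively chosen products, all of which concern $T|_X$. By Haar invariance, given $\mathcal F_k$, the restriction of $T$ to $X^\perp$ is a uniform isometry onto $(TX)^\perp$. Since $\dim X\le2k$, splitting $e_{k+1}$ along $X$ and $X^\perp$ proves (4.2) for $e_{k+1}'$.

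**Step 4: Comparison of the runs.** Apply (4.2) to every projection computed in the truncated run, and to its output if that has norm at most $2$. Use Markov's inequality and a union bound. For large $d$, with probability at least $9/10$, all their inner products with the currently hidden vectors have absolute value at most $\delta$.

Omitted constraints involve only hidden vectors. On this event, each truncated projection therefore satisfies the omitted constraints and equals the true projection. So the two runs agree through phase $K-2$, during which $e_K$ remains hidden.

With probability at least $4/5$, the true run ends by then and (4.1) applies to its output. Averaging gives one fixed problem with the same property. □

**Corollary 4.2.** *Consider feasibility problems in $\mathbb R^d$ with nonexpansive links and a solution in the closed unit ball. Fix $a\ge1$, and let $0<\varepsilon\le1/400$, $2\le N\le\varepsilon^{-a}$, and $d$ be sufficiently large in terms of $N$ and $\varepsilon$. To reach $\mathrm{TOL}\le\varepsilon^2$ with probability $4/5$, the least number of calls is $\Theta(N/\varepsilon)$ and the least number of bits is $\Theta_a(d\log(1/\varepsilon))$. One algorithm attains both.*

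*Proof.* In view of Theorems 3.5 and 4.1, only the lower bound on bits remains. We use the covering argument of [20]. Take $T_i=I$ and $C_i=\{c\}$ for all $i$, with $c$ uniform in the unit ball. Then $\mathrm{TOL}(x)=\|x-c\|^2$. An algorithm with $2^B$ states succeeds with probability at most $2^B\varepsilon^d$. Hence $B\ge d\log_2(1/\varepsilon)-1$. □

### 4.2. Convex costs along a linear evolution

Theorem 3.2 does not require a common minimizer of the $\phi_i$. It applies to arbitrary convex $f_i$ with $1$-Lipschitz gradients, provided that $f$ has a minimizer. For example, $f_i(y)=\frac12\|B_iy-b_i\|^2$ with $\|B_i\|\le1$ describes the recovery of an initial state from noisy observations of a linear evolution. With $O(Nn)$ calls and $2\log_2\log_2N+O(1)$ vectors, the expected objective error is
$$O\big(\lambda R^2n^{-2}+\sigma^2\lambda^{-1}n^{-8}\big).$$

## 5. An example

The following example shows that a single gradient cannot be obtained at the cost of our average iteration. It extends the checkpointing bound of [11, 12], in its order of growth for fixed $s$, to all vector schemes and to rough approximations.

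**Example 5.1.** Let each $H_i$ be a copy of $\mathbb R^N$, and let $T_i$ set coordinate $i$ to zero. Put $C_i=\{y:y_i=0\}$ for even $i$, and $C_i=H_i$ for odd $i$. At $x=(1,\dots,1)$, the vector $N\nabla f(x)$ has even coordinates $1$ and odd coordinates $0$.

*Any vector scheme with memory $s$ which starts from $x$ alone and returns $\nabla f(x)$ with relative error at most $1/2$ makes at least*
$$\frac N{12}\Big(\Big(\frac N{12}\Big)^{1/s}-2\Big)$$
*calls.*

*Proof.* Fix a successful run with $M$ calls. A *thread* is a sequence of vectors from the input to the output, each being an operand in the step that produces the next. At every time, a thread occupies a held vector and hence a stage. Its *peak* is the largest stage it visits.

All calls are diagonal linear maps. The output is the sum, over the threads, of the corresponding products of maps and coefficients applied to $x$. Suppose that $i$ is even and that neither $i-1$ nor $i$ is a peak. Threads with larger peaks annihilate both coordinates $i-1$ and $i$. Threads with smaller peaks act equally on them. These two output coordinates are therefore equal, and after scaling by $N$ they contribute at least $1/2$ to the squared error.

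The allowed squared error is $\lfloor N/2\rfloor/4$. Hence there are at least $\lfloor N/2\rfloor/2\ge N/6$ distinct peaks.

Put $r=\lfloor12M/N\rfloor$. Fewer than $N/12$ links receive more than $r$ calls, counting adjoints. So there are at least $N/12$ peaks $i$ for which link $i$ receives at most $r$ calls; for $i=N$ there is no such link. For each of these peaks, choose a thread and mark a time at which it is at its peak.

Consider a time interval in which link $a$ is not called and at most $j$ vectors are held beyond stage $a$. Let $\nu(j)$ be the largest possible number of marks in such an interval with peaks greater than $a$. Clearly $\nu(0)=0$.

Let $i$ be the smallest of these peaks. Its thread cannot cross link $a$, so it stays in stages $a+1,\dots,i$ throughout the interval. The calls to link $i$ divide the interval into at most $r+1$ parts. In each part, at most $j-1$ vectors are held beyond stage $i$. Thus
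$$\nu(j)\le1+(r+1)\nu(j-1),$$
and so $\nu(s)\le(r+2)^s$. Taking $a=0$ and the whole run gives $N/12\le(12M/N+2)^s$. □

With the memory allowed in Theorem 3.3, this gradient requires $N^{1+\Omega(1/\log\log N)}$ calls. That exceeds $N$ times any fixed power of $\log N$ for large $N$.

## 6. Conclusion

For chains of subdifferentials, randomized inertial acceleration is possible with an average of $O(N)$ calls per iteration and doubly logarithmically many stored vectors. For feasibility problems in the range of Corollary 4.2, the optimal number of calls and the optimal number of bits are attained together.

The argument uses convex potentials and does not cover arbitrary maximal monotone operators. We do not know whether a deterministic algorithm can attain the same bounds, or whether a bounded number of vectors suffices in the model of Theorem 3.3.

## References

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, *QSGD: Communication-efficient SGD via gradient quantization and encoding*, NeurIPS, 2017.

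[2] Z. Allen-Zhu, *Katyusha: The first direct acceleration of stochastic gradient methods*, J. Mach. Learn. Res. **18** (2018).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, arXiv:2404.06720.

[5] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl. **18** (2002), 441–453.

[6] C. Byrne, Y. Censor, A. Gibali and S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal. **13** (2012), 759–775.

[7] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[8] C. De Sa et al., *High-accuracy low-precision training*, arXiv:1803.03383.

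[9] D. Driggs, M. J. Ehrhardt and C.-B. Schönlieb, *Accelerating variance-reduced stochastic gradient methods*, Math. Program. **191** (2022), 671–715.

[10] J. N. Ezeora and P. C. Jackreece, *Inertial-based iterative algorithms for solving generalized split common null point problems in real Hilbert spaces*, Appl. Anal. Optim. **6** (2022), 269–287.

[11] A. Griewank, *Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation*, Optim. Methods Softw. **1** (1992), 35–54.

[12] A. Griewank and A. Walther, *Algorithm 799: revolve*, ACM Trans. Math. Software **26** (2000), 19–45.

[13] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, NeurIPS, 2013.

[14] Yu. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl. **27** (1983), 372–376.

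[15] Yu. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

[16] D. Oktay, N. McGreivy, J. Aduol, A. Beatson and R. P. Adams, *Randomized automatic differentiation*, ICLR, 2021.

[17] S. Reich and T. M. Tuyen, *Iterative methods for solving the generalized split common null point problem in Hilbert spaces*, Optimization **69** (2020), 1013–1038.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, ICML, 2017.

[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.

[20] B. Woodworth and N. Srebro, *Open problem: The oracle complexity of convex optimization with limited memory*, COLT, 2019.

[21] D. Zhou, P. Xu and Q. Gu, *Stochastic nested variance reduction for nonconvex optimization*, J. Mach. Learn. Res. **21** (2020).
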